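\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\law}{\stackrel{\mathrm{law}}{\longrightarrow}}

\begin{document}
\title[Drift estimation: an elementary proof]
{Drift estimation for the fractional Ornstein-Uhlenbeck process of the second kind: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the fractional Ornstein-Uhlenbeck process of the second kind with drift $\theta$ and Hurst parameter $H\in(\frac12,1)$. Azmoodeh and Morlanes showed, for $\theta>1$, that the least squares estimator of $\theta$ is consistent and asymptotically normal. We give a short, self-contained proof of both statements, with the same explicit variance, for every $\theta>0$. Gaussian integration by parts reduces the problem to the study of $\int_0^T X_t^2\,\ud t$, which is a sum of squares of independent Gaussian variables with uniformly bounded variances. The proof uses no multiple Wiener integrals, no fourth moment theorem and no ergodic theorem.
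\end{abstract}

\maketitle

\section{Introduction}

Let $B=\{B_t\}_{t\ge0}$ be a fractional Brownian motion with Hurst parameter $H\in(\frac12,1)$, normalized by $B_0=0$ and $\E(B_t-B_s)^2=|t-s|^{2H}$. Put $a_t=He^{t/H}$ and $Y_t=\int_0^te^{-s}\,\ud B_{a_s}$; this noise is often written $Y^{(1)}$. Following Kaarakka and Salminen \cite{ks}, the solution of
\begin{equation}\label{langevin}
\ud X_t=-\theta X_t\,\ud t+\ud Y_t,\qquad X_0=0,\quad\theta>0,
\end{equation}
is called a fractional Ornstein-Uhlenbeck process of the second kind.

For the Langevin equation driven by $B$ itself, Hu and Nualart \cite{hn} introduced a least squares estimator of $\theta$. Its counterpart for \eqref{langevin} is
\begin{equation}\label{lse}
\widehat\theta_T=-\frac{\int_0^TX_t\,\delta X_t}{\int_0^TX_t^2\,\ud t}
=\theta-\frac{\int_0^TX_t\,\delta Y_t}{Q_T},
\qquad Q_T:=\int_0^TX_t^2\,\ud t.
\end{equation}
Here, as in \cite{am,hn}, $\delta X_t$ stands for $-\theta X_t\,\ud t+\delta Y_t$, and the integral against $\delta Y$ is a Skorokhod integral. Azmoodeh and Morlanes \cite{am} proved consistency and asymptotic normality of $\widehat\theta_T$ for $\theta>1$. They pass to a Volterra representation of the noise, and obtain consistency from the ergodic theorem and Pickands' theorem on Gaussian maxima. For normality they apply the criterion of Nualart and Ortiz-Latorre \cite{no}, and refer for the main estimate to Azmoodeh and Viitasaari \cite{av}, who prove a central limit theorem for $Q_T$ by the same criterion. Using that estimate, Balde, Belfadli and Es-Sebaiy \cite{bbe} obtained a Berry-Esseen bound for $\widehat\theta_T$ for all $\theta>0$. We do not consider such bounds here.

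The work closest to ours is that of Sottinen and Viitasaari \cite{sv}, who study $Q_T$ for Gaussian noises with stationary increments. They use a fourth moment theorem, and control the fourth cumulant by $\sup_t\int_0^T|\E X_sX_t|\,\ud s$, a quantity that also underlies our argument. One could recover the theorems of \cite{am} along these lines. Besides the fourth moment theorem, that route needs a comparison of $X$ with the stationary solution, the decay of the stationary covariance \cite{ks}, and a formula converting the Skorokhod integral into a pathwise one, as in \cite[Lemma 3.1]{hn}.

The proof below needs none of these. The noise has a covariance kernel $k(t-s)$, found in \cite{ks}, with $k$ positive and integrable. Positivity yields the required limits by monotone convergence. Integrability bounds the eigenvalues of the covariance operator of $X$ uniformly in $T$, so that the central limit theorem for $Q_T$ can be read off its characteristic function. The Skorokhod integral is computed directly from its definition. These tools are old, and our contribution is to show that they suffice. In particular, the diagonalization of Gaussian quadratic functionals is classical \cite{kac,gs}; see \cite[Section 5.6]{sh} for a recent use of it with uniformly bounded eigenvalues.

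Section \ref{prel} derives the kernel and recalls the definition of the Skorokhod integral. The two theorems are stated and proved in Section \ref{main}. The appendix puts the limiting variance into the form given in \cite{am}.

\section{Preliminaries}\label{prel}

We use two elementary facts. First, if $w\ge0$ is even and integrable on $\R$, then $2|g(s)g(t)|\le g(s)^2+g(t)^2$ gives
\begin{equation}\label{schur}
\int_0^T\!\!\int_0^T|g(s)g(t)|\,w(t-s)\,\ud s\,\ud t\le\|w\|_1\int_0^Tg(t)^2\,\ud t.
\end{equation}
Throughout, $\|\cdot\|_p$ is the norm of $L^p(\R)$. Second, let $(\xi,Z)$ be a centered Gaussian vector in $\R\times\R^n$, possibly degenerate, and let $f\in C^1(\R^n)$ have a gradient of polynomial growth. Gaussian integration by parts states that
\begin{equation}\label{ibp}
\E[\xi f(Z)]=\E[\xi Z]\cdot\E[\nabla f(Z)].
\end{equation}

\subsection{The driving noise}

For piecewise $C^1$ functions $g,h$ with bounded support, the Riemann-Stieltjes integrals $\int g\,\ud B$ and $\int h\,\ud B$ are centered and jointly Gaussian, with covariance
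\[
H(2H-1)\iint g(u)h(v)|u-v|^{2H-2}\,\ud u\,\ud v
\]
(see \cite[Chapter 5]{nu}). Write $Y(g)=\int_0^Tg\,\ud Y=\int_0^Tg(s)e^{-s}\,\ud B_{a_s}$, and substitute $u=a_s$, $v=a_t$. Since $a_s'=e^{s/H}$ and $|a_t-a_s|=He^{(s+t)/(2H)}\,|2\sinh\frac{t-s}{2H}|$, the exponential factors cancel, and we obtain the formula of \cite[Proposition 9]{ks}:
\begin{equation}\label{cov}
\E[Y(g)Y(h)]=\int_0^T\!\!\int_0^Tg(s)h(t)\,k(t-s)\,\ud s\,\ud t=:\langle g,h\rangle_{\HH},
\end{equation}
where
\begin{equation}\label{kernel}
k(u)=c_H\Big|2\sinh\frac{u}{2H}\Big|^{2H-2},\qquad c_H=(2H-1)H^{2H-1}.
\end{equation}
The function $k$ is even and positive. It is integrable near $0$ because $H>\frac12$, and it decays exponentially because $H<1$. Thus $k\in L^1(\R)$.

\subsection{Malliavin calculus with respect to the noise}\label{malliavin}

Only the definitions are needed; see \cite[Chapter 1]{nu}. Fix $T$, and let $\HH$ be the completion of the step functions on $[0,T]$ for the inner product \eqref{cov}. By \eqref{schur}, every $g\in L^2[0,T]$ defines an element of $\HH$ with $\|g\|_{\HH}^2\le\|k\|_1\int_0^Tg^2\,\ud t$, and the inner product of two such elements is still the double integral in \eqref{cov}.

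Call $F$ a \emph{test variable} if $F=f(Z)$, where $f\in C_b^\infty(\R^n)$ and $Z=(Y(h_1),\dots,Y(h_n))$ with step functions $h_i$. Its Malliavin derivative is $DF=\sum_i\partial_if(Z)h_i$. A process $u\in L^2(\Omega;\HH)$ is Skorokhod integrable, with $\int_0^Tu_t\,\delta Y_t=N$, if $N$ is a square integrable functional of $\{Y_t\}_{t\le T}$ such that
\begin{equation}\label{duality}
\E\langle DF,u\rangle_{\HH}=\E[FN]\qquad\text{for every test variable }F.
\end{equation}
This is the usual definition: step functions are dense in $\HH$, so test variables are dense in the domain $\mathbb{D}^{1,2}$ of $D$.

\section{Main Results}\label{main}

Let $H\in(\frac12,1)$ and $\theta>0$. Equation \eqref{langevin} is solved by the continuous, centered Gaussian process
\begin{equation}\label{X}
X_t=\int_0^te^{-\theta(t-s)}\,\ud Y_s.
\end{equation}
For $T>0$ we have $\E X_T^2>0$ by \eqref{cov}, so $Q_T>0$ almost surely. The following two statements are Theorems 3.1 and 3.2 of \cite{am}, without the restriction $\theta>1$.

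\begin{thm}\label{consistency}
As $T\to\infty$, the estimator \eqref{lse} converges to $\theta$ in probability.
\end{thm}

\begin{thm}\label{normality}
As $T\to\infty$,
\[
\sqrt T\,\big(\widehat\theta_T-\theta\big)\law\mathcal N\big(0,\sigma^2(\theta,H)\big),
\]
where
\[
\sigma^2(\theta,H)=\frac{2\theta^2J}{H^2\,\Bet\big((\theta-1)H+1,\,2H-1\big)^2}
\]
and $J$ is the finite integral
\begin{multline*}
J=\int_{[0,\infty)^3}e^{-\theta y}e^{-\theta|z-x|}e^{(1-\frac1H)(x+y+z)}\\
\times\Big[\big|e^{-\frac yH}-e^{-\frac xH}\big|\,\big|1-e^{-\frac zH}\big|\Big]^{2H-2}\ud x\,\ud y\,\ud z.
\end{multline*}
\end{thm}

Both theorems follow from three lemmas. The first compares the covariance $\gamma(s,t)=\E[X_sX_t]$ with the function
\begin{equation}\label{r}
r(u)=\frac1{2\theta}\int_\R e^{-\theta|v|}k(u-v)\,\ud v.
\end{equation}
Since $k$ is even, positive and integrable, $r$ is even, positive, bounded and integrable. In particular $\|r\|_2<\infty$.

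\begin{lemma}\label{covariance}
For all $s,t\ge0$ we have $0\le\gamma(s,t)\le r(t-s)$. Moreover, as $T\to\infty$,
\[
\frac{\E Q_T}{T}\to r(0),\qquad
\frac1T\int_0^T\!\!\int_0^T\gamma(s,t)^2\,\ud s\,\ud t\to\|r\|_2^2.
\]
\end{lemma}

\begin{proof}
By \eqref{cov} and \eqref{X}, for $0\le u\le t$,
\[
\gamma(t-u,t)=\int_0^{t-u}\!\!\int_0^te^{-\theta(x+y)}k(u+x-y)\,\ud y\,\ud x.
\]
The integrand is positive, and the substitution $v=y-x$ shows that its integral over $[0,\infty)^2$ is $r(u)$. Hence $\gamma(t-u,t)$ is nonnegative and increases to $r(u)$ as $t\to\infty$. This proves the bound. By monotone convergence, it also gives
\[
\gamma(t,t)\to r(0),\qquad 2\int_0^t\gamma(t-u,t)^2\,\ud u\to\|r\|_2^2.
\]
Averaging these two quantities over $t\in[0,T]$ gives the two limits.
\end{proof}

The second lemma expresses the numerator of the estimator through its denominator. It is an It\^o formula for $X^2$; compare \cite[Lemma 3.1]{hn}, \cite[Lemma 3.3]{am} and \cite[(15)]{bbe}. We reduce it by duality to the ordinary chain rule, in the spirit of Bender \cite{be}.

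\begin{lemma}\label{numerator}
The process $X$ is Skorokhod integrable on $[0,T]$, and
\begin{equation}\label{ito}
\int_0^TX_t\,\delta Y_t=\tfrac12\big(X_T^2-\E X_T^2\big)+\theta\big(Q_T-\E Q_T\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be the right-hand side of \eqref{ito}. It is square integrable, and $\E\|X\|_{\HH}^2\le\|k\|_1\E Q_T<\infty$, so we only have to check \eqref{duality}. Let $F=f(Z)$ be a test variable built on $h=(h_1,\dots,h_n)$, which we extend by zero outside $[0,T]$. Define a vector and a symmetric matrix by
\[
m(t)=\E[X_tZ],\qquad A=\E[\nabla^2f(Z)].
\]
Apply \eqref{ibp} with $\xi=X_t$, first to each $\partial_if(Z)$, and then to $X_tf(Z)$ as a function of $(X_t,Z)$. This gives
\[
\E[X_t\nabla f(Z)]=Am(t),\qquad
\E\big[F\,(X_t^2-\E X_t^2)\big]=m(t)\cdot Am(t).
\]
Next, multiply $X_t+\theta\int_0^tX_s\,\ud s=Y_t$ by $Z$ and take expectations. By \eqref{cov}, $\E[Y_tZ]=\int_0^t(k*h)(s)\,\ud s$, so $m(0)=0$ and $m'+\theta m=k*h$. Therefore
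\begin{align*}
\E\langle DF,X\rangle_{\HH}
&=\int_0^T(k*h)(t)\cdot\E[X_t\nabla f(Z)]\,\ud t
=\int_0^T(m'+\theta m)\cdot Am\,\ud t\\
&=\tfrac12\,m(T)\cdot Am(T)+\theta\int_0^Tm\cdot Am\,\ud t=\E[FN].\qedhere
\end{align*}
\end{proof}

The last lemma describes the denominator.

\begin{lemma}\label{denominator}
As $T\to\infty$,
\[
S_T:=\frac{Q_T-\E Q_T}{\sqrt T}\law\mathcal N\big(0,2\|r\|_2^2\big),
\]
and $Q_T/T\to r(0)$ in probability.
\end{lemma}

\begin{proof}
Fix $T$. The kernel $\gamma$ is symmetric and square integrable on $[0,T]^2$. By the spectral theorem, $L^2[0,T]$ has an orthonormal basis $(e_j)$ of eigenfunctions of $\gamma$, whose eigenvalues satisfy $\sum_j\lambda_j^2=\int_0^T\!\int_0^T\gamma^2$. The centered, jointly Gaussian variables $\xi_j=\int_0^TX_te_j(t)\,\ud t$ are uncorrelated, hence independent. By Lemma \ref{covariance} and \eqref{schur}, their variances are bounded uniformly in $j$ and $T$:
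\begin{equation}\label{eigen}
\E\xi_j^2=\lambda_j=\int_0^T\!\!\int_0^T\gamma(s,t)e_j(s)e_j(t)\,\ud s\,\ud t\le\|r\|_1.
\end{equation}
Parseval's identity gives $Q_T=\sum_j\xi_j^2$, and so $S_T=T^{-1/2}\sum_j(\xi_j^2-\lambda_j)$.

For a standard Gaussian variable $\xi$ and real $x$ we have $\E e^{ix(\xi^2-1)}=e^{\psi(x)}$, where $\psi(x)=-ix-\frac12\log(1-2ix)$. Here $\psi(0)=\psi'(0)=0$, $\psi''(0)=-2$ and $|\psi'''(x)|=8|1-2ix|^{-3}\le8$, whence $|\psi(x)+x^2|\le\frac43|x|^3$. Put $V_T=T^{-1}\sum_j\lambda_j^2$. By independence, for each $v\in\R$,
\[
\E e^{ivS_T}=\exp\Big(\sum_j\psi\big(v\lambda_j/\sqrt T\big)\Big)=\exp\big(-v^2V_T+\varepsilon_T\big),
\]
where, by \eqref{eigen},
\[
|\varepsilon_T|\le\frac{4|v|^3}{3T^{3/2}}\sum_j\lambda_j^3\le\frac{4|v|^3\|r\|_1}{3\sqrt T}\,V_T.
\]
Lemma \ref{covariance} says that $V_T\to\|r\|_2^2$. Hence $\E e^{ivS_T}\to\exp(-v^2\|r\|_2^2)$, which is the first claim. The second follows from $Q_T/T=\E Q_T/T+S_T/\sqrt T$ and Lemma \ref{covariance}.
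\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{consistency} and \ref{normality}}]
By \eqref{lse} and Lemma \ref{numerator},
\[
\sqrt T\,\big(\widehat\theta_T-\theta\big)=-\frac{\theta S_T+R_T}{Q_T/T},
\qquad R_T=\frac{X_T^2-\E X_T^2}{2\sqrt T}.
\]
Lemma \ref{covariance} gives $\E|R_T|\le r(0)/\sqrt T\to0$. Since $r(0)>0$, Lemma \ref{denominator} and Slutsky's lemma yield
\begin{equation}\label{clt}
\sqrt T\,\big(\widehat\theta_T-\theta\big)\law\mathcal N\Big(0,\frac{2\theta^2\|r\|_2^2}{r(0)^2}\Big).
\end{equation}
Dividing by $\sqrt T$ proves Theorem \ref{consistency}. By Lemma \ref{constants} in the appendix, $J$ is finite and the variance in \eqref{clt} equals $\sigma^2(\theta,H)$. This proves Theorem \ref{normality}.
\end{proof}

\begin{rmk}
The proof of \eqref{clt} does not use the explicit form of $k$. It applies to any continuous, centered Gaussian noise starting at $0$ that satisfies \eqref{cov} with an even, positive, integrable $k$. This explains why the threshold $H=\frac34$ of \cite{hn}, where the kernel is a multiple of the non-integrable function $|u|^{2H-2}$, plays no role here.
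\end{rmk}

\section{Appendix}

\begin{lemma}\label{constants}
With $c_H$ as in \eqref{kernel} and $J$ as in Theorem \ref{normality},
\[
\theta\,r(0)=c_HH\,\Bet\big((\theta-1)H+1,\,2H-1\big),\qquad\theta^2\|r\|_2^2=c_H^2J.
\]
\end{lemma}

\begin{proof}
Formula \eqref{kernel} can be rewritten as
\begin{equation}\label{kexp}
k(x-y)=c_H\,e^{(1-\frac1H)(x+y)}\big|e^{-\frac yH}-e^{-\frac xH}\big|^{2H-2}.
\end{equation}
Taking $y=0$ and substituting $p=e^{-x/H}$, we get the first identity:
\[
\theta\,r(0)=\int_0^\infty e^{-\theta x}k(x)\,\ud x=c_HH\int_0^1p^{(\theta-1)H}(1-p)^{2H-2}\,\ud p.
\]
For the second, let
\[
\Phi(x,y,z)=e^{-\theta|y|}\,k(x-y)\,e^{-\theta|z-x|}\,k(z).
\]
By \eqref{kexp}, $\int_{[0,\infty)^3}\Phi=c_H^2J$. By \eqref{r}, the integrations over $y\in\R$ and $z\in\R$ each produce a factor $2\theta r(x)$, so $\int_{\R^3}\Phi=4\theta^2\|r\|_2^2$.

Up to a null set, $\R^3$ splits into four regions according to which of $0,x,y,z$ is smallest. The first region is $[0,\infty)^3$. The other three are mapped onto it by sending $(x,y,z)$, respectively, to
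\[
(-x,\,z-x,\,y-x),\qquad(z-y,\,-y,\,x-y),\qquad(y-z,\,x-z,\,-z).
\]
Each of these maps is a linear involution, so it preserves Lebesgue measure. Each also preserves the unordered pairs $\{|y|,|z-x|\}$ and $\{|x-y|,|z|\}$, and hence $\Phi$. Thus $\int_{\R^3}\Phi=4\int_{[0,\infty)^3}\Phi$, which is the second identity.
\end{proof}

\end{document}
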